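# Multi-Stage Robust Linear Optimization with Three Intertemporal Budgets Is coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

Robust dual dynamic programming solves multi-stage robust linear programs exactly when the uncertainty set is a stage-wise rectangular polytope and the objective and recourse matrices are deterministic. We study what exact solution costs without these assumptions. Throughout, all decisions are continuous, the data are encoded in binary, and the number of stages is part of the input. For right-hand side uncertainty over a box intersected with $r$ linear budget constraints, we prove that deciding whether a given worst-case cost is achievable takes at most singly exponential time if $r\le 2$ and is coNEXP-complete if $r\ge 3$. The problem remains coNEXP-complete for general polytopes, and it therefore lies in neither NP nor coNP. Hardness already holds for a newsvendor problem with one state variable, whose exactly optimal piecewise affine decision rules can require doubly exponentially many pieces. Over boxes, the problem is coNEXP-hard if both the objective and the right-hand sides are uncertain. Our lower bounds rely on doubly exponentially small cost differences and do not extend to additive approximation.

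Key words: robust optimization, multi-stage problems, budget uncertainty, computational complexity

## 1. Introduction

The subject of this paper is the *multi-stage robust linear program*

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sup_{\xi\in\Xi}\ \sum_{t=1}^T q_t^\top x_t(\xi^t)\\
\text{subject to} & A_t\,x_{t-1}(\xi^{t-1})+W_t\,x_t(\xi^t)\ge h_t(\xi_t) & \forall \xi\in\Xi,\ \forall t=1,\dots,T,
\end{array}\tag{1}
$$

in which $x_0=0$ and the decision $x_t\in\mathbb R^{n_t}$ may be any function of the history $\xi^t=(\xi_1,\dots,\xi_t)$. The right-hand sides $h_t$ are affine, and the first stage has no uncertain parameters. The uncertainty set is a nonempty polytope

$$
\Xi=\{\xi\in[0,1]^K: B\xi\le b\},\qquad B\in\mathbb Z^{r\times K},\ b\in\mathbb Z^r. \tag{2}
$$

We call the $r$ rows of $B\xi\le b$ *budgets*. They may couple the parameters of different stages. Every rational polytope takes the form (2) after an affine rescaling of its coordinates.

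Problem (1) is the basic model of adjustable robust optimization (Ben-Tal et al. 2004), and budgets are a standard way to exclude long runs of adverse outcomes (Bertsimas and Sim 2004, Bertsimas and Thiele 2006). Most solution methods restrict the policy to affine, piecewise affine or polynomial decision rules (Ben-Tal et al. 2004, Bertsimas et al. 2011, Georghiou et al. 2015).

The robust dual dynamic programming (RDDP) scheme of Georghiou et al. (2019) imposes no such restriction. Its finite convergence rests on two structural assumptions. The first, their (A3), requires $\Xi$ to be a product of stage-wise polytopes and thus excludes intertemporal budgets. The second, their (A4), requires deterministic objective coefficients and recourse matrices. Together they reduce the problem to a linear program of exponential size over the extreme point trajectories, which RDDP explores selectively. Zhang and Sun (2020) bound the number of subproblems that schemes of this type need for a prescribed accuracy. We ask whether the two assumptions are needs of one algorithm or mark a change in the problem itself.

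The known complexity results do not answer this question. The two-stage problem is NP-hard (Guslitser 2002), and its decision version is coNP-complete (Poss et al. 2026, Theorem 12). We are not aware of a stronger published lower bound for problem (1). With discrete decisions and discrete budgeted uncertainty, many $T$-stage problems are $\Sigma^p_{2T-1}$-complete for fixed $T$ and PSPACE-complete for variable $T$ (Goerigk et al. 2022, Grüne et al. 2026).

Related bounds are known in logic. Quantified linear implications are PSPACE-hard (Eirinakis et al. 2014), and the first-order theory of real addition requires nondeterministic exponential time (Fischer and Rabin 1974). Both formalisms, however, let either player constrain the other. Problem (1) is convex in the policy, and the decisions have no influence on the uncertainty set.

We make four contributions.

1. We prove that the decision version of problem (1) is coNEXP-complete (Theorems 1 and 3). Hardness holds for three budgets with nonnegative coefficients, one state variable, bounded decisions and relatively complete recourse. This excludes exact mixed-integer linear reformulations that can be built in polynomial time, without any unproven assumption.
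2. We show that three is the threshold, unless EXP = NEXP. With at most two budgets, $\Xi$ can be replaced with an explicit grid of singly exponential size at no loss of optimality (Theorem 2).
3. We construct instances with three budgets in which every optimal piecewise affine decision rule has $2^{2^{\Omega(T)}}$ pieces, and every optimal polynomial rule has degree $2^{2^{\Omega(T)}}$ (Theorem 4).
4. We prove coNEXP-hardness over boxes when the objective coefficients are uncertain along with the right-hand sides (Theorem 5). Hence, unless EXP = NEXP, no exact algorithm with singly exponential running time can dispense with either (A3) or (A4).

The reduction borrows several classical devices: the verification of a long computation by bisection (Savitch 1970, Fischer and Rabin 1974), its implementation with three reusable variables (Immerman 1982), and the storage of a bit string in a point of a Cantor set (Siegelmann and Sontag 1995). What is new is the way a convex problem enforces such a verification. The budgets act as three registers, and the order quantities of a newsvendor act as challenges. The adversary also has to name a stake and to prove that it is tiny, which makes even minute cheating unprofitable.

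Section 2 defines the decision problem. Section 3 derives the upper bounds, and Section 4 the lower bounds for three budgets. Section 5 treats uncertain objective functions, and Section 6 concludes.

**Notation.** We write $\mathrm e_i$ for the $i$th unit vector and $\mathrm e$ for the vector of ones. The set $\Xi^t$ contains the histories $\xi^t$ that extend to an element of $\Xi$. The classes EXP and NEXP contain the problems decidable in deterministic and nondeterministic time $2^{\mathrm{poly}}$, respectively, and coNEXP contains the complements of the problems in NEXP. Hardness refers to polynomial-time many-one reductions.

## 2. Problem Formulation

We first state the decision problem and then describe the subclass for which we prove hardness.

### 2.1. The Decision Problem

> **Robust Threshold.**
>
> **Instance.** An instance of (1) and (2) with rational data in binary encoding, and $\eta\in\mathbb Q$.
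>
> **Question.** Is there a feasible policy whose costs are at most $\eta$ for all $\xi\in\Xi$?

Our upper bounds need neither bounded decisions nor relatively complete recourse. As in Georghiou et al. (2019), the *state variables* of stage $t$ are the components of $x_t$ that appear in the constraints of stage $t+1$.

### 2.2. A Multi-Period Newsvendor Problem

In each period $t=1,\dots,H$, a newsvendor orders a quantity $y_t$ from a compact interval $Y_t$. She then observes $\xi_t\in[0,1]^2$ and faces an affine demand $D_t(\xi_t)$. Shortage and excess both have unit cost, and no stock is carried over. With an additional affine cost $a$, her problem is

$$
\text{minimize}\quad \sup_{\xi\in\Xi}\ \Big[a(\xi)+\sum_{t=1}^H\big|y_t(\xi^{t-1})-D_t(\xi_t)\big|\Big]\quad\text{subject to}\quad y_t(\xi^{t-1})\in Y_t. \tag{3}
$$

This is an instance of (1) with $T=H+1$. Indeed, stage $t+1$ observes the parameters of period $t$ and selects the next order, together with an epigraph variable for the costs of period $t$ and that period's share of $a$. The order is the only state variable. The epigraph variables can be bounded, and the recourse is relatively complete.

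## 3. Exact Scenario Trees

A *scenario tree* is a finite tree with its root in stage 1 and its leaves in stage $T$. Each stage-$t$ node is labeled with a value of $\xi_t$, and the labels along every root-leaf path form an element of $\Xi$. The *$\eta$-system* of the tree is the linear system that has one decision vector per node, imposes the constraints of (1) at every node, and bounds the costs along every path by $\eta$.

Any feasible policy with costs at most $\eta$ on a set that contains the paths of the tree yields a solution of the $\eta$-system. A tree with an infeasible $\eta$-system thus certifies a negative answer to Robust Threshold.

### 3.1. Arbitrarily Many Budgets

We show that such certificates always exist. The proof eliminates the decisions stage by stage, in the spirit of Zhen et al. (2018). Let $n=\max_t n_t$.

**Lemma 1 (Bounded Branching).** *If no feasible policy has worst-case costs at most $\eta\in\mathbb R$, then some scenario tree with at most $n+2$ children per node has an infeasible $\eta$-system.*

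*Proof.* Append to each $x_t$ a component that records the accumulated costs, and bound this component by $\eta$ in stage $T$. We obtain an infeasible instance of (1) with $n_t\le n+1$.

We construct matrices $F_t$ and bounded vector-valued functions $f_t$ on $\Xi^t$ by backward recursion. Both $F_T$ and $f_T$ have no rows. Given $F_t$ and $f_t$, let $(\pi^i,\psi^i)$ generate the finitely many extreme rays of the pointed cone

$$\{(\pi,\psi)\ge0: W_t^\top\pi+F_t^\top\psi=0\}.$$

Since the cone has $n_t$ equations, each generator has at most $n_t+1\le n+2$ nonzero entries. Let row $i$ of $F_{t-1}$ be $(\pi^i)^\top A_t$, and set

$$
f_{t-1,i}(\xi^{t-1})=\sup_{\xi_t}\big\{(\pi^i)^\top h_t(\xi_t)+(\psi^i)^\top f_t(\xi^t):\ \xi^t\in\Xi^t\big\}. \tag{4}
$$

By Farkas' lemma, $F_{t-1}x_{t-1}\ge f_{t-1}(\xi^{t-1})$ holds if and only if every extension $\xi^t\in\Xi^t$ admits an $x_t$ that satisfies both the stage-$t$ constraints and $F_tx_t\ge f_t(\xi^t)$. If $f_0\le0$, we could therefore build a feasible policy forward from $x_0=0$. Hence $f_{0,i}>0$ for some $i$.

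We claim that for all $t$, $i$, $\xi^{t-1}\in\Xi^{t-1}$ and $\gamma>0$, there is a labeled tree rooted in stage $t$ with the following properties. Its nodes have at most $n+2$ children, its paths extend $\xi^{t-1}$ to elements of $\Xi$, and its constraints imply

$$(F_{t-1}x_{t-1})_i\ge f_{t-1,i}(\xi^{t-1})-\gamma.$$

We argue by backward induction on $t$. Label the root with a $\xi_t$ that attains (4) up to $\gamma/2$. For each $j$ with $\psi^i_j>0$, attach the tree for row $j$ of $F_t$, history $\xi^t$ and tolerance $\gamma/(2\mathrm e^\top\psi^i)$. If there is no such $j$ and $t<T$, attach any path that completes $\xi^t$. Now add the root constraints with weights $\pi^i$ to the inequalities implied by the subtrees with weights $\psi^i$. The variable $x_t$ cancels, and the claim follows.

For $t=1$ and $\gamma<f_{0,i}$, the implied inequality $0\ge f_{0,i}-\gamma$ is false. □

For a tree of fixed shape, the admissible labelings form a polytope $P$. It is described by the bounds $[0,1]$ on all labels and one copy of the budgets per leaf.

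**Lemma 2 (Vertex Labelings).** *If some labeling in $P$ has an infeasible $\eta$-system, then so does a vertex of $P$.*

*Proof.* The $\eta$-system is jointly linear in the decisions and the labels. The labelings with a feasible system thus form a convex set. If this set contains all vertices of $P$, then it contains $P$. □

Note that the paths of a vertex of $P$ need not be vertices of $\Xi$, because different paths share labels.

**Theorem 1 (Membership).** *Robust Threshold is in coNEXP. For every fixed $T$, it is in coNP.*

*Proof.* By Lemmas 1 and 2, every negative instance has a certificate with at most $T(n+2)^{T-1}$ nodes whose labeling is a vertex of $P$. The encoding length of this vertex is polynomial in the sizes of the tree and the input (Schrijver 1986, Theorem 10.2). We guess the labeled tree, check that its paths lie in $\Xi$, and verify infeasibility by linear programming. □

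### 3.2. At Most Two Budgets

The labels in Theorem 1 may have exponentially many bits. This cannot happen if $r\le2$. After adding zero rows, we may assume that $r=2$. Let $\mathcal D\subset\mathbb Z^2$ consist of $\mathrm e_1$, $\mathrm e_2$ and the columns $B_1,\dots,B_K$ of $B$. Let $\Delta$ be the least common multiple of the nonzero numbers $|\det(d,d')|$ with $d,d'\in\mathcal D$. Then $\Delta$ has polynomial encoding length.

**Lemma 3 (Small Denominators).** *If $r=2$, then for every tree shape, all coordinates of all vertices of $P$ lie in $\Delta^{-2K}\mathbb Z$.*

*Proof.* Split each node into a chain with one scalar label per node, and contract the non-root nodes that carry no parameters. The root now has depth 0 and all leaves have depth $K$. A node $w$ of depth $j\ge1$ carries a value $\xi_w$ of the $j$th parameter. Define the consumed budgets by $s_{\rm root}=0$ and $s_w=s_v+\xi_wB_j$, where $v$ is the parent of $w$.

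A vertex of $P$ is the unique solution of its active constraints, read as equations. These fix $\xi_w$ to 0 or 1 at some nodes, which we call *pinned*, and they require $(s_w)_i=b_i$ for some leaves $w$ and rows $i$. For a node $v$, let $L_v$ be the set of values of $s_v$ for which real labels can be assigned strictly below $v$ so that all equations for these labels, and all leaf equations in the subtree of $v$, hold. This is a nonempty affine subspace of $\mathbb R^2$.

We first show by backward induction that at depth $j$, the set $L_v$ is described by equations of the form

$$\det(d,s)=\rho\qquad\text{with } d\in\mathcal D,\ \rho\in\Delta^{-(K-j)}\mathbb Z. \tag{5}$$

This holds at the leaves because $\mathrm e_1,\mathrm e_2\in\mathcal D$. If $v$ has depth $j-1$, then $L_v$ is the intersection of one set per child $w$. For a pinned child, this set is $L_w-\xi_wB_j$, and the right-hand sides in (5) change by integers. For any other child, it is $L_w+\mathbb RB_j$. The latter set equals $L_w$ or $\mathbb R^2$, unless $L_w$ is a point $p$ and $B_j\neq0$. In that case Cramer's rule gives $p\in\Delta^{-(K-j+1)}\mathbb Z^2$, and the set is described by $\det(B_j,s)=\det(B_j,p)$. This proves (5).

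We next show by forward induction that the labels at depth $j$ lie in $\Delta^{-(K+j)}\mathbb Z$. This is clear for pinned nodes. Let $w$ be any other node of depth $j$, with parent $v$. The induction hypothesis gives $s_v\in\Delta^{-(K+j-1)}\mathbb Z^2$. Since the active equations have a unique solution, $\xi_w$ is the only real number with $s_v+\xi_wB_j\in L_w$. Hence one of the equations (5) for $L_w$ has $\det(d,B_j)\ne0$, and

$$\xi_w=\frac{\rho-\det(d,s_v)}{\det(d,B_j)}\in\Delta^{-(K+j)}\mathbb Z.\qquad\square$$

**Theorem 2 (Two Budgets).** *If $r\le2$, then replacing $\Xi$ with the finite set $\hat\Xi=\Xi\cap\Delta^{-2K}\mathbb Z^K$ changes neither the optimal value of (1) nor the answer to Robust Threshold. In particular, Robust Threshold with $r\le2$ is in EXP.*

*Proof.* A feasible policy with costs at most $\eta$ on $\Xi$ restricts to one on $\hat\Xi$. If there is no such policy on $\Xi$, then Lemmas 1–3 provide a certificate whose paths lie in $\hat\Xi$, so there is none on $\hat\Xi$ either. The problem over $\hat\Xi$ is a linear program with at most $(\Delta^{2K}+1)^K=2^{\rm poly}$ scenarios. □

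**Remark 1.** For the cardinality budget $\mathrm e^\top\xi\le b$, we have $\Delta=1$, and the binary scenarios suffice. The proof of Lemma 3 fails for $r=3$. There, adding $\mathbb RB_j$ to a line can create a plane with a new normal vector, so no fixed set of directions describes all sets $L_v$.

## 4. Three Budgets

We now consider problem (3) with $\xi_t=(\beta_t,\lambda_t)$ and $D_t(\xi_t)=2\beta_t+\lambda_t$. The periods in a set $\mathcal F$ are *flexible* and have $Y_t=[0,3]$. All other periods are *rigid* and have $Y_t=\{1\}$. Define

$$\delta_0(\xi_t)=2(\beta_t+\lambda_t),\qquad \delta_1(\xi_t)=2(1-\beta_t).$$

Both functions are nonnegative. The first vanishes only at $\xi_t=(0,0)$, and the second only if $\beta_t=1$. We think of $\beta_t$ as a bit that switches the real number $\lambda_t$ on or off. If we write $a(\xi)=g(\xi)-\sum_t(1+\lambda_t)$, then the total costs in (3) become

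$$
g(\xi)+\sum_{t=1}^H\max\{y_t-1-\delta_0(\xi_t),\ 1-y_t-\delta_1(\xi_t)\}. \tag{6}
$$

Section 4.1 interprets the flexible periods as coin tosses, and Section 4.2 uses these tosses to verify a satisfying assignment of exponential length. Sections 4.3 and 4.4 draw the conclusions.

### 4.1. Orders as Coin Tosses

Let $\sigma=(\sigma_t)_{t\in\mathcal F}$ be a vector of independent fair bits. A *strategy* is a map $\sigma\mapsto\xi(\sigma)$ in which $\xi_t(\sigma)$ depends only on the bits $\sigma_\tau$ with $\tau\le t$. The *deviation* of $\xi$ from $\sigma$ is

$$
\operatorname{dev}(\sigma,\xi)=\sum_{t\in\mathcal F}\delta_{\sigma_t}(\xi_t)+\sum_{t\notin\mathcal F}\min\{\delta_0(\xi_t),\delta_1(\xi_t)\}.
$$

The next lemma adapts the classical representation of minimax prediction under absolute loss by random signs (Cesa-Bianchi and Lugosi 2006, Chapter 8). For later use, it allows $\xi_t$ to have further components besides $(\beta_t,\lambda_t)\in[0,1]^2$.

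**Lemma 4 (Coin Representation).** *Let $\Xi$ be nonempty and let $g$ be any bounded function on $\Xi$. The minimal worst-case value of (6) is attained by a policy, and it equals the supremum of*

$$\mathbb E\big[g(\xi(\sigma))-\operatorname{dev}(\sigma,\xi(\sigma))\big]$$

*over all strategies with values in $\Xi$.*

*Proof.* Set $U_H=g$. For $t=H,\dots,1$ and $i\in\{0,1\}$, define

$$V_{t,i}(\xi^{t-1})=\sup_{\xi_t}\{U_t(\xi^t)-\delta_i(\xi_t):\xi^t\in\Xi^t\}.$$

Let $U_{t-1}=(V_{t,0}+V_{t,1})/2$ in flexible periods and $U_{t-1}=\max\{V_{t,0},V_{t,1}\}$ in rigid periods. This is the dynamic programming recursion for the supremum in the statement, which therefore equals $U_0$.

For an order $y_t$, the supremum over $\xi_t$ of $U_t$ plus the $t$th summand in (6) is

$$\max\{y_t-1+V_{t,0},\ 1-y_t+V_{t,1}\}.$$

In a rigid period, this equals $U_{t-1}$. In a flexible period, it is at least $U_{t-1}$, with equality for $y_t=1+(V_{t,1}-V_{t,0})/2$. This order lies in $[0,3]$, because $-2\le\delta_0-\delta_1\le4$ implies $-2\le V_{t,1}-V_{t,0}\le4$. By induction, these orders guarantee costs of at most $U_0$, and no policy guarantees less. □

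### 4.2. A Verification Scheme with Three Registers

We reduce from the following problem.

> **Succinct Satisfiability.**
>
> **Instance.** A Boolean circuit $C(c,j,v)$ with inputs $c\in\{0,1\}^m$, $j\in\{1,\dots,N\}$ and $v\in\{0,1\}$, where $N=2^m$ and $j$ is encoded by $m$ bits.
>
> **Question.** Is there $z\in\{0,1\}^N$ such that every $c$ admits an index $j$ with $C(c,j,z_j)=1$?

Here $C(c,j,v)=1$ means that clause $c$ contains the literal "$z_j=v$". We call $C$ *satisfiable* if the answer is affirmative. The problem is NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, §20.1). The usual encoding, in which a circuit lists the three literals of each clause, converts to ours in polynomial time.

Given $C$, we define a sequence of periods. Period $t$ has two vectors $d_t,d'_t\in\mathbb R^3$, which are zero unless stated otherwise. The components of

$$s_t=\sum_{\tau\le t}(\lambda_\tau d_\tau+\beta_\tau d'_\tau)$$

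are called the *registers*. The description below also states how binary values of the $\beta_t$ are to be read.

1. **Opening:** There are two rigid periods with $d_1=\mathrm e_1$ and $d_2=\mathrm e_2$. We call $\lambda_1$ the *witness* and $\lambda_2$ the *stake*.
2. **Challenge:** There are $m+1$ flexible periods. Their bits specify a clause $c$, followed by a *mode* $\mu\in\{0,1\}$.
3. **Literal:** There are $m+1$ rigid periods. Their bits specify a pair $(j,v)$.
4. **Bisection:** The registers receive the roles (left, right, spare) $=(1,3,2)$ if $\mu=0$ and $(2,3,1)$ if $\mu=1$. There are $m$ rounds. Each consists of six rigid periods with $d_t=\pm\mathrm e_1,\pm\mathrm e_2,\pm\mathrm e_3$, followed by one flexible period. If the bit of that period is 0, then the spare and the right register exchange their roles. Otherwise, the spare and the left register do. The $m$ flexible bits, most significant first, are the binary digits of $\ell-1$ for a *position* $\ell\in\{1,\dots,N\}$.
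5. **Closing:** There is one rigid period with $d_t=-\mathrm e_i$ for each register $i$. There is also one rigid period for each triple $(i,k,\zeta)$ of registers $i\ne k$ and $\zeta\in\{0,1\}$, with
$$d_t=-(\tfrac13\mathrm e_i+\mathrm e_k),\qquad d'_t=-\tfrac23\zeta\,\mathrm e_i.$$

A binary vector for these periods is *legal* if it satisfies three conditions.

**(L1)** We have $\beta_1=\beta_2=1$. Among the six rigid periods of each round, exactly the two that belong to the current spare register have bit 1.

**(L2)** Exactly two closing periods have bit 1: that of the final spare register, and that of a triple $(i,k,\zeta)$ in which $i$ and $k$ are the final left and right register. We call $\zeta$ the *claimed digit*.

**(L3)** If $\mu=0$, then $C(c,j,v)=1$, and $\zeta=v$ whenever $\ell=j$. If $\mu=1$, then $\zeta=0$ whenever $\ell\ne N$.

Legality is decided by a circuit of $O(|C|+m)$ binary NAND gates. A last group of periods expresses it as one linear equation, by the usual reduction to subset sum.

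6. **Audit:** For each gate with input bits $\beta',\beta''$, there are two rigid periods with bits $\beta^{\rm out}$ and $\beta^{\rm aux}$.

For binary values, the equation $\beta'+\beta''+2\beta^{\rm out}-\beta^{\rm aux}-2=0$ has a unique solution $(\beta^{\rm out},\beta^{\rm aux})$, and $\beta^{\rm out}$ is the output of the gate. Add the equation $\beta^{\rm out}-1=0$ for the output gate. Multiply the left-hand sides by $1,4,4^2,\dots$ and call their sum $\alpha(\beta)$. At binary points, each left-hand side is an integer in $[-3,3]$. Hence $\alpha(\beta)=0$ holds only if all equations hold, as the first nonzero left-hand side would otherwise be divisible by 4. A binary vector for Steps 1–5 is thus legal if and only if it has a binary extension with $\alpha(\beta)=0$.

The number of periods is $H=O(|C|+m)$. Define the affine *balance* map and the *error*

$$
R(\xi)=s_H+(2H+1)\,\alpha(\beta)\,\mathrm e_1,\qquad \operatorname{err}(\sigma,\xi)=\operatorname{dev}(\sigma,\xi)+\|R(\xi)\|_\infty .
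$$

The map $3R$ has integer coefficients of $O(H)$ bits. Let $\Lambda\ge1$ be the sum of their absolute values, including the constant terms, and set $\omega=1/(8\Lambda)$. Finally, let

$$
u(z)=\sum_{\ell=1}^N2z_\ell3^{-\ell}\quad\text{for } z\in\{0,1\}^N,\qquad \varepsilon^\star=2\cdot3^{-N}.
$$

Distinct vectors $z$ yield distinct integer multiples $u(z)$ of $\varepsilon^\star$. The numbers $u(z)$ and $\varepsilon^\star$ appear only in the analysis and are not part of the instance.

The next two lemmas concern strategies with values in $[0,1]^{2H}$. The witness and the stake of a strategy precede all coin tosses and are therefore constants.

**Lemma 5 (Honest Play).** *For every $z\in\{0,1\}^N$, there is a strategy with $\xi_1=(1,u(z))$ and $\xi_2=(1,\varepsilon^\star)$ whose error vanishes for every $\sigma$ that selects either the mode $\mu=1$ or a clause satisfied by $z$.*

*Proof.* In flexible periods, play $\xi_t=(\sigma_t,0)$. In Step 3, name a literal of clause $c$ that $z$ satisfies, if there is one. Let $z'=z$ in mode 0 and $z'=(0,\dots,0,1)$ in mode 1. Define $u_N=0$ and $u_{\ell-1}=(u_\ell+2z'_\ell)/3$. All of these numbers lie in $[0,1]$, and $u_0=u(z')$.

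At the start of Step 4, the left and right registers hold $u_0$ and $u_N$. Suppose that they hold $u_{\ell'}$ and $u_{\ell''}$ at the start of a round. Set the bits according to (L1), and move the spare register to $u_{(\ell'+\ell'')/2}$. This is possible because its old and new contents lie in $[0,1]$. After $m$ rounds, the left and right registers hold $u_{\ell-1}$ and $u_\ell$.

In Step 5, empty the spare register and activate the triple (left, right, $z'_\ell$) with $\lambda_t=u_\ell$. This gives $s_H=0$. In Step 6, solve the gate equations. All unspecified parameters are zero. The deviation vanishes, and for the outcomes $\sigma$ in the statement, the bits are legal and $\alpha(\beta)=0$. □

**Lemma 6 (Soundness).** *If a strategy with stake $\varepsilon$ satisfies $\operatorname{err}(\sigma,\xi(\sigma))\le\omega\varepsilon$ for all $\sigma$, then $C$ is satisfiable.*

*Proof.* We round the strategy, extract a digit string for each challenge, and then compare these strings.

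Set $\hat\beta_t=\sigma_t$ in flexible periods. In rigid periods, let $\hat\beta_t$ be the index $i$ that minimizes $\delta_i(\xi_t)$, with ties resolved in favor of 1. Put $\hat\lambda_t=\hat\beta_t\lambda_t$. Then $\hat\xi$ is again a strategy, and $\|\hat\xi-\xi\|_\infty\le\operatorname{dev}(\sigma,\xi)$. Hence

$$\|R(\hat\xi)\|_\infty\le\Lambda\operatorname{err}(\sigma,\xi)\le\varepsilon/8<1.$$

The registers of $\hat\xi$ satisfy $\|\hat s_H\|_\infty\le2H$, and $\alpha(\hat\beta)$ is an integer. It follows that $\alpha(\hat\beta)=0$. For every $\sigma$, the rounded bits are therefore legal and $\|\hat s_H\|_\infty\le\varepsilon/8$. By (L1), the rounding preserves the witness and the stake, and only the spare register changes during a round.

Fix a challenge $(c,\mu)$, which determines the literal $(j,v)$. Let $u_0$ be the content of the left register at the start of Step 4. It equals $\lambda_1$ in mode 0 and $\varepsilon$ in mode 1. The right register holds $u_N=0$.

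Each sequence of fewer than $m$ bisection coins corresponds to a dyadic interval $[\ell',\ell'']\subseteq[0,N]$, where the bit 0 selects the lower half. Define $u_{(\ell'+\ell'')/2}$ as the content of the spare register just before the next toss. This content does not depend on later coins, and every integer in $(0,N)$ is the midpoint of exactly one such interval. The numbers $u_0,\dots,u_N$ are thus well defined. By induction over the rounds, the left and right registers hold $u_{\ell'}$ and $u_{\ell''}$ whenever the coins have selected $[\ell',\ell'']$.

Let $z_\ell$ be the digit claimed at position $\ell$, and consider the linear function $s_{\rm left}-s_{\rm right}/3$ of the registers, with their final roles. Before Step 5, it equals $u_{\ell-1}-u_\ell/3$. It vanishes on the vectors $d_t$ of the two active closing periods, and the vector $d'_t$ contributes $-2z_\ell/3$. Consequently,

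$$\big|u_{\ell-1}-\tfrac13u_\ell-\tfrac23z_\ell\big|\le\tfrac43\|\hat s_H\|_\infty\le\varepsilon/6\qquad\forall \ell=1,\dots,N.$$

We multiply by $3^{-(\ell-1)}$ and sum over $\ell$. The terms telescope, and we obtain

$$|u_0-u(z)|\le\varepsilon/4. \tag{7}$$

In mode 1, condition (L3) gives $u(z)\le\varepsilon^\star$. Since $u_0=\varepsilon$ in this mode, (7) implies $\varepsilon\le\frac43\varepsilon^\star$.

In mode 0, write $z^c$ for the string obtained from clause $c$. Then (7) gives $|\lambda_1-u(z^c)|\le\varepsilon^\star/3$ for all $c$. Distinct strings have encodings at least $\varepsilon^\star$ apart, so all $z^c$ equal one string $z$. By (L3), the literal $(j,v)$ named for clause $c$ satisfies $C(c,j,v)=1$ and $z_j=v$. Thus $z$ satisfies every clause. □

### 4.3. Completeness for coNEXP

It remains to enforce the three equations $R(\xi)=0$ through three budgets with nonnegative coefficients.

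**Theorem 3 (Three Budgets).** *Robust Threshold is coNEXP-complete, both for unrestricted $r$ and for every fixed $r\ge3$. It remains coNEXP-complete for the newsvendor problem (3) with $r=3$, $B\ge0$, $b\geq0$ and $\eta=0$.*

*Proof.* In view of Theorem 1, it suffices to prove hardness for the newsvendor problem.

Let $M\in\mathbb Z^{3\times2H}$ be the linear part of $3R$, and let $S=1+\max_{i,k}|M_{ik}|$. Define $w=(1,S,S^2)^\top$ and $G=I+S\,\mathrm e\,w^\top$. For a nonzero column $M_k$, the integer $w^\top M_k$ is nonzero, because the first nonzero entry of $M_k$ is not divisible by $S$. All three entries of $GM_k=M_k+S(w^\top M_k)\mathrm e$ therefore have the same sign. Moreover, all entries of

$$G^{-1}=I-\frac{S\,\mathrm e\,w^\top}{1+S\,w^\top\mathrm e}$$

lie in $[-1,1]$. We set

$$
\Xi=\{\xi\in[0,1]^{2H}:3GR(\xi)\le0\},\qquad g(\xi)=\theta\lambda_2+\mathrm e^\top GR(\xi),\qquad\theta=2^{-|\mathcal F|}\omega .
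$$

These data can be computed in polynomial time. The set $\Xi$ contains all zeros of $R$ in the box, so it is nonempty by Lemma 5. For $\xi\in\Xi$, we have

$$-\mathrm e^\top GR(\xi)=\|GR(\xi)\|_1\ge\|R(\xi)\|_\infty. \tag{8}$$

Suppose that $C$ is satisfiable. Lemma 5 provides a strategy with stake $\varepsilon^\star$ and zero error for all $\sigma$. It takes values in $\Xi$, and Lemma 4 shows that the optimal value is at least $\theta\varepsilon^\star>0$.

Conversely, suppose that the optimal value is positive. By Lemma 4 and (8), some strategy with stake $\varepsilon$ satisfies

$$\theta\varepsilon>\mathbb E[\operatorname{err}(\sigma,\xi(\sigma))]\ge2^{-|\mathcal F|}\max_\sigma\operatorname{err}(\sigma,\xi(\sigma)).$$

Lemma 6 then shows that $C$ is satisfiable. Since the optimal value is attained, a policy with worst-case costs at most 0 exists if and only if $C$ is unsatisfiable.

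Finally, replace each parameter whose column in $GM$ is negative with its complement to 1. This preserves the box and the form (3), and it makes the budget matrix nonnegative. Since $\Xi$ is nonempty, the right-hand side is then nonnegative as well. □

**Corollary 1 (No Compact Reformulations).** *Robust Threshold with three budgets lies in neither NP nor coNP. In particular, no polynomial-time algorithm transforms the instances of Theorem 3 into mixed-integer linear programs with the same optimal value. The problem is not in EXP unless EXP = NEXP.*

*Proof.* Membership in coNP would give NEXP ⊆ NP. Membership in NP would give coNEXP ⊆ NP, and hence NEXP ⊆ coNP ⊆ coNEXP ⊆ NP. Both contradict the nondeterministic time hierarchy theorem (Cook 1973). For mixed-integer linear programs, the question whether the optimal value is at most $\eta$ lies in NP under minimization and in coNP under maximization. The last statement holds because EXP is closed under complements. □

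**Remark 2 (Accuracy).** Suppose that a second state variable accumulates the costs. Constraining the total to be nonpositive shows that feasibility of (1) is coNEXP-complete. Charging only the positive part of the total preserves relatively complete recourse and shows that no multiplicative approximation is computable in exponential time unless EXP = NEXP.

Additive approximation is easier, which is consistent with the doubly exponentially small positive values in our reduction. If $B\ge0$, then rounding the parameters down to a grid preserves both membership in $\Xi$ and nonanticipativity. Since the costs in (3) are Lipschitz continuous, any additive tolerance given in binary is met by restricting the parameters and the orders to grids with polynomially many bits. Depth-first search evaluates the resulting finite game in polynomial space.

### 4.4. The Size of Optimal Decision Rules

The same construction yields an unconditional lower bound for decision rules. We call a rule *piecewise affine with $p$ pieces* if its domain is a union of $p$ convex sets on each of which it is affine.

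**Theorem 4 (Doubly Exponential Decision Rules).** *For every $m\ge1$, there is an instance of (3) with three nonnegative budgets, $O(m)$ periods and coefficients of $O(m)$ bits that has the following property. In no optimal policy is the order $y_3$ piecewise affine with fewer than $2^{2^m-1}$ pieces, or polynomial of degree less than $2^{2^m}-1$.*

*Proof.* Apply the reduction of Theorem 3 to the circuit with $C(c,j,v)=1$ if and only if $j=N$ and $v=c_1$. This circuit has size $O(m)$ and is unsatisfiable, so every optimal policy has worst-case costs at most 0. We work in the coordinates used before the final complementation, which affects neither pieces nor degrees.

Fix an optimal policy and $z\in\{0,1\}^N$. Run the strategy of Lemma 5, conditional on the first coin being $\sigma_3=c_1=z_N$. The selected clause is then satisfied by $z$. All outcomes thus lie in $\Xi$, have zero deviation and satisfy $g=\theta\varepsilon^\star$.

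The summands of (6) vanish in rigid periods and are at least $(-1)^{\sigma_t}(y_t-1)$ in flexible periods. For $t>3$, this bound has mean zero, because $y_t$ is independent of $\sigma_t$. Taking expectations gives

$$0\ge\theta\varepsilon^\star+(-1)^{z_N}\big(y_3((1,u(z)),(1,\varepsilon^\star))-1\big).$$

Hence $y_3<1$ at this history if $z_N=0$, and $y_3>1$ if $z_N=1$. These $2^N$ histories lie on a line. Their order along the line is the lexicographic order of $z$, in which $z_N$ alternates.

A convex piece that contains three of these points contains three consecutive ones, and an affine function cannot alternate around 1 on them. At least $2^{N-1}$ pieces are therefore needed. If $y_3$ is a polynomial, then $y_3-1$ restricts to a nonzero polynomial with at least $2^N-1$ roots on the line. □

## 5. Uncertain Objective Functions

Georghiou et al. (2019) also admit objective coefficients $q_t(\xi_t)$ that are affine in $\xi_t$, and they prove asymptotic convergence of RDDP in that case. We show that such coefficients can take over the role of the budgets. The adversary announces the running balance and pays a quadratic penalty for inconsistent announcements.

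**Theorem 5 (Rectangular Uncertainty Sets).** *If both $q_t$ and $h_t$ may be affine in $\xi_t$, then Robust Threshold is coNEXP-hard even when $\Xi$ is a box. This holds with deterministic matrices $A_t$ and $W_t$, five parameters and four state variables per stage, bounded decisions and relatively complete recourse.*

*Proof.* We use the periods of Section 4.2 and write $R(\xi)=\sum_tR_t(\beta_t,\lambda_t)$ with affine maps $R_t$, where $R_1$ contains the constant term. Extend the parameters to

$$\xi_t=(\beta_t,\lambda_t,\nu_t)\in[0,1]^2\times[-\Lambda,\Lambda]^3,$$

and let $\Xi$ be the product of these boxes. Put $\nu_0=0$ and $p_t=\nu_t-R_t(\beta_t,\lambda_t)$. Define $\phi_t=p_t-\nu_{t-1}$ for $t\le H$ and $\phi_{H+1}=-\nu_H$, so that $\sum_t\phi_t=-R(\xi)$. We consider the costs (6) with

$$
g(\xi)=2^{-|\mathcal F|}\Big(\frac{\omega\lambda_2}{H+2}\Big)^2-\sum_{t=1}^{H+1}\|\phi_t\|_2^2 .
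$$

To see that this problem has the required form, note that

$$\sum_{t=1}^{H+1}\|\phi_t\|_2^2=\sum_{t=1}^H\big(p_t^\top p_t-2p_t^\top\nu_{t-1}+\nu_t^\top\nu_t\big).$$

In the stage that observes $\xi_t$, equality constraints copy $p_t$, $\nu_t$ and $\lambda_t$ from the right-hand side into decision variables, and they copy $\nu_{t-1}$ from the preceding decision. Every term of $g$ is then a decision variable multiplied by an affine function of the current parameters. The state consists of the order and the copy of $\nu_t$. The copies are bounded and always feasible.

If $C$ is satisfiable, take the strategy of Lemma 5 and announce $\nu_t=\sum_{\tau\le t}R_\tau$. These vectors lie in $[-\Lambda,\Lambda]^3$, and all $\phi_t$ vanish. By Lemma 4, the optimal value is positive.

Conversely, suppose that the optimal value is positive. Lemma 4 provides a strategy with stake $\varepsilon$ such that, with $\gamma=\omega\varepsilon/(H+2)\le1$,

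$$\operatorname{dev}(\sigma,\xi(\sigma))+\sum_{t=1}^{H+1}\|\phi_t\|_2^2<\gamma^2\qquad\forall\sigma .$$

The deviation and each norm $\|\phi_t\|_2$ are then at most $\gamma$. The error is thus at most $(H+2)\gamma=\omega\varepsilon$, and Lemma 6, applied to the components $(\beta,\lambda)$, shows that $C$ is satisfiable. As before, the threshold $\eta=0$ can be met if and only if $C$ is unsatisfiable. □

An epigraph reformulation transfers the hardness to problems over boxes with a deterministic objective function and uncertain recourse matrices and right-hand sides.

## 6. Conclusions

Multi-stage robust linear optimization with polytopic right-hand side uncertainty is coNEXP-complete, although it is convex and has no discrete variables. The difficulty lies in finding the right scenarios. An exponentially large scenario tree always suffices to refute a cost threshold. For a box with two budgets, its labels can be taken from a known grid, whereas with three budgets a single label can encode a satisfying assignment of exponential length. Unless EXP = NEXP, neither structural assumption behind the finite convergence of RDDP can be removed entirely by any method that runs in singly exponential time.

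Two questions remain. Theorem 5 is only a lower bound: Lemma 2 fails when parameters multiply decisions, and we do not know whether that problem is in coNEXP. Moreover, Theorem 2 relies on the box in (2), and we have not classified two budgets imposed on a product of arbitrary stage-wise polytopes.

## References

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2011. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control* **56**(12) 2809–2824.

Bertsimas, D., M. Sim. 2004. The price of robustness. *Operations Research* **52**(1) 35–53.

Bertsimas, D., A. Thiele. 2006. A robust optimization approach to inventory theory. *Operations Research* **54**(1) 150–168.

Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

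Cook, S. A. 1973. A hierarchy for nondeterministic time complexity. *Journal of Computer and System Sciences* **7**(4) 343–353.

Eirinakis, P., S. Ruggieri, K. Subramani, P. Wojciechowski. 2014. On quantified linear implications. *Annals of Mathematics and Artificial Intelligence* **71**(4) 301–325.

Fischer, M. J., M. O. Rabin. 1974. Super-exponential complexity of Presburger arithmetic. *SIAM-AMS Proceedings* **7** 27–41.

Georghiou, A., A. Tsoukalas, W. Wiesemann. 2019. Robust dual dynamic programming. *Operations Research* **67**(3) 813–830.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming* **152**(1) 301–338.

Goerigk, M., S. Lendl, L. Wulf. 2022. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

Grüne, C., B. Johannes, J. B. Orlin, L. Wulf. 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

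Guslitser, E. 2002. Uncertainty-immunized solutions in linear programming. Master's thesis, Technion.

Immerman, N. 1982. Upper and lower bounds for first order expressibility. *Journal of Computer and System Sciences* **25**(1) 76–98.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H., M. Yannakakis. 1986. A note on succinct representations of graphs. *Information and Control* **71**(3) 181–185.

Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* **4**(2) 177–192.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Siegelmann, H. T., E. D. Sontag. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* **50**(1) 132–150.

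Zhang, S., X. A. Sun. 2020. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759.

Zhen, J., D. den Hertog, M. Sim. 2018. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* **66**(4) 1086–1100.
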